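\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\fb}{\mathfrak b}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\begin{frontmatter}
\title{Subspace-Constrained Quadratic Matrix Factorization: A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subspace-constrained quadratic matrix factorization fits a quadratic surface to data by alternating between regression and projection. The main theorem of Zhai and Li states that, under a convexity hypothesis, the latent coordinates converge along any subsequence on which the surface parameters converge, and that the limit is a Karush--Kuhn--Tucker (KKT) point. We give a short proof that estimates no difference of consecutive iterates. The KKT conclusion needs no convexity. The convergence conclusion uses a condition left implicit in the original argument, namely that the coordinates approach the convex region in question, and a counterexample shows that this condition cannot be omitted. We also give short proofs of the two companion theorems on the subproblems, removing a hypothesis from one and correcting a sign in the other.
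\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear matrix factorization describes a data matrix $X=[x_1,\dots,x_n]\in\R^{D\times n}$ by a flat subspace. To capture curvature, Zhai and Li~\cite{ZL} fit a map
\[
F(\tau)=c+U\tau+V\cA(\tau,\tau),\qquad \tau\in\R^d,
\]
where $Q=[U,V]\in\R^{D\times(d+s)}$ has orthonormal columns and $\cA:\R^d\times\R^d\to\R^s$ is a symmetric bilinear map with coefficient matrix $\Theta$. Write $z=(\Theta,c,Q)$ for the surface parameters, $\cZ=\{z:Q^TQ=I_{d+s}\}$ for their feasible set, and $\Phi=[\tau_1,\dots,\tau_n]$ for the latent coordinates. Subspace-constrained quadratic matrix factorization (SQMF) is the problem
\begin{equation}\label{model}
\min_{z\in\cZ,\ \Phi\in\R^{d\times n}}\ \ell(z,\Phi)=\sum_{i=1}^n\|x_i-F(\tau_i)\|^2 .
\end{equation}
It is treated by minimizing over $z$ and $\Phi$ in turn.

The main result of~\cite{ZL} is its Theorem~3, on the accumulation points of this iteration. Its proof has four steps. It establishes strong convexity in $\Phi$ on a region $\cB$, transfers this property to nearby parameters and follows their minimizers, shows that consecutive coordinate iterates approach each other, and then passes to the limit in the two optimality conditions.

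We work instead with the inequality
\begin{equation}\label{key}
\ell(z_{j+1},\Phi_{j+1})\le \ell(z,\Phi_j)\qquad\text{for all } z\in\cZ .
\end{equation}
The next iterate enters only through its loss, and the losses converge by monotonicity. There is therefore no need to locate that iterate, or to study the projection problem at nearby parameters. Compactness comes from the model itself: as $U^TV=0$, the quadratic term cannot cancel a large linear term.

The contributions are threefold. First, we prove the main theorem by this route, with the KKT conclusion freed from all assumptions on $\cB$. Second, we prove Theorems~1 and~2 of~\cite{ZL} by equally short arguments, gaining a geometric rate in the former and dropping the assumption of distinct singular values in the latter. Third, we show by counterexamples that two printed statements must be amended to agree with their original proofs. Theorem~1 needs a change of sign, and the convergence assertion of Theorem~3 needs a condition relating the iterates to $\cB$.

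\subsection{Related works}

\subsubsection{Quadratic Matrix Factorization}
Zhai, Chen and Sun~\cite{ZCS} introduced the model without the subspace constraint. Their KKT theorem also identifies the limits of consecutive iterates, under rank conditions and a quadratic growth assumption. They treat the projection step through a symmetric surrogate, using strong convexity and a general convergence theorem for alternating minimization. The analysis in~\cite{ZL} follows this pattern. Later work extends SQMF to robust losses with a gradient method~\cite{ZL26}, and to an adaptive loss with an alternating scheme whose objective values converge~\cite{ZLG}. We know of no other proof of the theorems of~\cite{ZL}.

\subsubsection{Nonconvex Optimization}
\textbf{Block Coordinate Descent:} Passing to the limit in a comparison such as~\eqref{key} is a classical device, and we claim no novelty for it. The closest source is Tseng~\cite{Tseng}. For $N$ blocks and a compact level set, he requires uniqueness of the minimizers in only $N-2$ blocks. Our treatment of both the inner and the outer iteration uses his idea. Grippo and Sciandrone~\cite{GS} prove that limit points of the two-block method are critical, without uniqueness, when the constraint sets are closed and convex. In~\eqref{model}, the set $\cZ$ is not convex and the level sets need not be bounded. We argue directly and use neither theorem.

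\textbf{Nearest Points on Quadratic Varieties:} Identity~\eqref{cert} below is an instance of the standard Lagrangian certificate of global optimality; see~\cite{AAT,CAPT}. It is not used in the proof of the main theorem.

\subsection{Paper Organization}
Section~\ref{sec:alg} recalls the algorithm and treats the surrogate method. Section~\ref{sec:conv} treats the inner and outer iterations, and Section~\ref{sec:end} concludes. Theorems are numbered as in the arXiv version of~\cite{ZL}, to which all our comments refer. Proofs are in the appendices. The proof of the main theorem, in~\ref{app:main}, depends on no other theorem or proposition of this paper.

\subsection{Notation}
Table~\ref{symbols} lists the symbols, which follow~\cite{ZL}. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\op$. We will use the identities $A_\tau h=\cA(\tau,h)$ and $A_\tau^Tw=\cA^*(w)\tau$.

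\begin{table}[h]
\centering
\caption{Symbols used in the paper.\label{symbols}}
\begin{tabular}{c|l}\toprule
Symbol & Meaning\\ \midrule
$A_1,\dots,A_s$ & Symmetric matrices with $\cA(\alpha,\beta)_k=\alpha^TA_k\beta$\\
$A_\tau$, $\cA^*(w)$ & $[A_1\tau,\dots,A_s\tau]^T$ and $\sum_k w_kA_k$\\
$\Psi=\Psi(\Phi)$ & Matrix whose $i$-th column lists the quadratic monomials of $\tau_i$\\
$\Theta$ & Coefficients of $\cA$, so that $\Theta^T\Psi$ has columns $\cA(\tau_i,\tau_i)$\\
$R(c)$, $M(\Theta)$ & $X-c\mathbf 1_n^T$ and $[\Phi^T,\Psi^T\Theta]^T$, so that $\ell=\|R(c)-QM(\Theta)\|_{\rm F}^2$\\
$\phi_i$, $\psi_i$ & $U^T(x_i-c)$ and $V^T(x_i-c)$\\ \bottomrule
\end{tabular}
\end{table}

\section{Subspace-Constrained Quadratic Matrix Factorization}\label{sec:alg}

\subsection{Solution Properties}
The KKT conditions of~\eqref{model} at a feasible point are
\begin{equation}\label{kkt}
\nabla_\Theta\ell=0,\qquad \nabla_c\ell=0,\qquad \nabla_Q\ell=Q\Lambda\ \text{ for some }\Lambda=\Lambda^T,\qquad \nabla_\Phi\ell=0 .
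\end{equation}
The first three are the KKT conditions of the regression problem, in which $\Phi$ is fixed. Each equation holds whenever its variable minimizes $\ell$ with the others fixed. For $Q$ this is the Lagrange multiplier rule. The rule applies because the derivative $H\mapsto Q^TH+H^TQ$ of the constraint is onto the symmetric matrices: it sends $QS/2$ to $S$.

For fixed $z$, orthonormality of $Q$ shows that $\ell$ equals $\sum_i f_i(\tau_i)$ plus a constant, where
\[
f_i(\tau)=\|\phi_i-\tau\|^2+\|\psi_i-\cA(\tau,\tau)\|^2 .
\]
Differentiation gives $\nabla f_i(\tau)=2(\tau-\phi_i)+4A_\tau^T(\cA(\tau,\tau)-\psi_i)$ and
\begin{equation}\label{hess}
\nabla^2f_i(\tau)=2I_d+4E_i(\tau),\qquad E_i(\tau):=2A_\tau^TA_\tau+\cA^*(\cA(\tau,\tau)-\psi_i).
\end{equation}

\subsection{Algorithm}
The outer iteration of~\cite{ZL} selects, for $j\ge1$,
\begin{equation}\label{exact}
z_j\in\arg\min_{z\in\cZ}\ell(z,\Phi_{j-1}),\qquad \Phi_j\in\arg\min_\Phi\ell(z_j,\Phi).
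\end{equation}
The second step is carried out there by local methods. To cover these as well, we assume only the following consequence of~\eqref{exact}:
\begin{equation}\label{outer}
z_j\in\arg\min_{z\in\cZ}\ell(z,\Phi_{j-1}),\qquad
\ell(z_j,\Phi_j)\le\ell(z_j,\Phi_{j-1}),\qquad \nabla_\Phi\ell(z_j,\Phi_j)=0 .
\end{equation}

\subsubsection{Alternating Method for the Regression Problem}
Fix $\Phi$ with $\Psi\Psi^T$ invertible. The inner iteration minimizes $\ell$ exactly in $c$, $Q$ and $\Theta$, in that order:
\begin{equation}\label{inner}
\begin{aligned}
c_{t+1}&=\tfrac1n\,(X-Q_tM(\Theta_t))\mathbf 1_n,\\
Q_{t+1}&\in\arg\min_{Q^TQ=I_{d+s}}\ell(\Theta_t,c_{t+1},Q,\Phi),\\
\Theta_{t+1}&=(\Psi\Psi^T)^{-1}\Psi R(c_{t+1})^TV_{t+1}.
\end{aligned}
\end{equation}

\subsubsection{Surrogate Method}
Fix $z$ and one sample, and drop the index $i$. The surrogate
\[
g(\alpha,\beta)=\tfrac12\|\phi-\alpha\|^2+\tfrac12\|\phi-\beta\|^2+\|\psi-\cA(\alpha,\beta)\|^2
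\]
is symmetric and satisfies $g(\tau,\tau)=f(\tau)$. With $\alpha_0=\beta_0=\phi$, the method computes
\begin{equation}\label{surr}
\alpha_k=\arg\min_\alpha g(\alpha,\beta_{k-1}),\qquad \beta_k=\arg\min_\beta g(\alpha_k,\beta).
\end{equation}

\subsection{Theoretical Properties}
By symmetry, the two updates in~\eqref{surr} apply the same map. Viewing them as a single sequence replaces the Hessian analysis of~\cite{ZL,ZCS} by one contraction estimate. Put $\fb=\max_k\|A_k\|_\op$.

\begin{theorem}\label{thm1}
Suppose that the iterates of~\eqref{surr} satisfy $\|\alpha_k\|,\|\beta_k\|\le\gamma$ for all $k$, and that
\begin{equation}\label{small}
(D-d)\gamma^2\fb^2+\tfrac12\|\psi\|_1\fb\le\tfrac18 .
\end{equation}
Then $\alpha_k$ and $\beta_k$ converge geometrically to a common limit $\tau^*$, and $g(\alpha_k,\beta_k)\to f(\tau^*)$. Moreover, $\tau^*$ is the unique minimizer of $f$ on $\R^d$.
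\end{theorem}

In~\cite{ZL}, condition~\eqref{small} is printed with a minus sign before the second term, while the proof of Lemma~1 there uses the plus sign. The plus sign is the correct one.

\begin{proposition}\label{prop1}
With a minus sign in~\eqref{small}, the sequences $\alpha_k$ and $\beta_k$ need not have a common limit.
\end{proposition}

\section{Convergence Properties}\label{sec:conv}

We begin with the inner iteration. The next statement is Theorem~2 of~\cite{ZL} without the assumption that $R(c^*)M(\Theta^*)^T$ has distinct singular values. That assumption served to make singular vectors vary continuously, and our proof does not use them.

\begin{theorem}\label{thm2}
Fix $\Phi$ with $\Psi\Psi^T$ invertible, and suppose that $(c_{t_j},Q_{t_j})\to(c^*,Q^*)$ along a subsequence of~\eqref{inner}. Then $\Theta_{t_j}$ converges to some $\Theta^*$, and each of $\Theta^*$, $c^*$, $Q^*$ minimizes $\ell$ when the other two are fixed. In particular, $(\Theta^*,c^*,Q^*)$ is a KKT point of the regression problem.
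\end{theorem}

We turn to the main theorem. Given a limit $z^*$ of surface parameters, form $f_i$ and $E_i$ from $z^*$ and set, as in~\cite{ZL},
\[
\cB_i=\{\tau:\|E_i(\tau)\|_\op<1/4\},\qquad \cB=\cB_1\times\dots\times\cB_n .
\]

\begin{theorem}\label{thm3}
Let $(z_j,\Phi_j)$ satisfy~\eqref{outer}, and suppose that $z_{j_k}\to z^*$ along a subsequence.
\begin{enumerate}
\item[(a)] The sequence $\{\Phi_{j_k}\}$ is bounded. For each of its accumulation points $\Phi^*$, the point $z^*$ minimizes $\ell(\cdot,\Phi^*)$ on $\cZ$, and $(z^*,\Phi^*)$ satisfies the KKT conditions~\eqref{kkt}.
\item[(b)] If $\cB$ is convex and these accumulation points lie in its closure $\overline\cB$, then $(z_{j_k},\Phi_{j_k})$ converges. The limit $\Phi^*$ is the only stationary point of $\ell(z^*,\cdot)$ in $\overline\cB$.
\item[(c)] Under~\eqref{exact}, each $\Phi^*$ minimizes $\ell(z^*,\cdot)$. Hence $(z_{j_k},\Phi_{j_k})$ converges whenever this minimizer is unique, whatever the shape of $\cB$.
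\end{enumerate}
\end{theorem}

The printed statement in~\cite{ZL} asks only that $\cB$ be convex. Its proof establishes strong convexity on $\cB$ and then applies it at the iterates, so it takes them to lie in that region. Theorem~\ref{thm3} covers each of the following ways of making this explicit.
\begin{itemize}
\item If $\Phi_{j_k}\in\cB$ for large $k$, part~(b) applies directly.
\item If~\eqref{exact} holds and the minimizers of $\ell(z^*,\cdot)$ lie in $\cB$, part~(b) applies by~(c).
\item Suppose that $\cB$ is nonempty and that $\Phi_{j_k}$ lies in the analogous region formed from $z_{j_k}$. By continuity, $\|E_i(\tau_i^*)\|_\op\le1/4$. Since $\cB_i$ is nonempty, convex and symmetric, it contains $0$. The identity $E_i(t\tau)=t^2E_i(\tau)+(1-t^2)E_i(0)$ then gives $t\tau_i^*\in\cB_i$ for $0\le t<1$, so part~(b) applies again.
\end{itemize}
If instead the expression $\arg\min_\Phi\ell(z^*,\Phi)$ in~\cite{ZL} is read as presupposing a unique minimizer, then~(a) and~(c) give the printed conclusion. With no condition of this kind, the convergence assertion is false.

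\begin{proposition}\label{prop2}
There are data $X$ and a sequence satisfying~\eqref{exact} such that $z_j=z^*$ for all $j$, every $\cB_i$ is nonempty and convex, and $\Phi_j$ does not converge.
\end{proposition}

The example uses a sample with two nearest points on the fitted surface. The iteration~\eqref{exact} may select either of them.

\section{Conclusion}\label{sec:end}

The main convergence theorem for SQMF rests on three elementary facts. Orthogonality bounds the coordinates, inequality~\eqref{key} survives passage to the limit, and a function with positive definite Hessian on a convex set has at most one stationary point there. The first two already give the KKT conditions.

Two limitations of~\cite{ZL} remain. The outer theorem assumes that each regression problem is solved globally, which the inner iteration does not guarantee. It also concerns a subsequence on which the surface parameters converge. Conditions for convergence of the whole sequence are a natural subject for further work.

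\appendix

\section{Proof of Theorem~\ref{thm1}}
\begin{proof}
List $\beta_0,\alpha_1,\beta_1,\alpha_2,\dots$ as $u_0,u_1,u_2,u_3,\dots$, and put $G_k=A_{u_k}^TA_{u_k}$. Both updates in~\eqref{surr} have the normal equation
\begin{equation}\label{normal}
(I_d+2G_k)u_{k+1}=\phi+2\cA^*(\psi)u_k .
\end{equation}
Subtracting consecutive equations gives
\[
(I_d+2G_k)(u_{k+1}-u_k)=2\cA^*(\psi)(u_k-u_{k-1})-2(G_k-G_{k-1})u_k .
\]
We have $G_k\succeq0$ and $\|\cA^*(\psi)\|_\op\le\fb\|\psi\|_1$. The bound $\|A_u\|_\op\le\sqrt s\,\fb\|u\|$ gives $\|G_k-G_{k-1}\|_\op\le2s\fb^2\gamma\|u_k-u_{k-1}\|$. As $s\le D-d$, condition~\eqref{small} yields
\[
\|u_{k+1}-u_k\|\le(2\fb\|\psi\|_1+4s\fb^2\gamma^2)\|u_k-u_{k-1}\|\le\tfrac12\|u_k-u_{k-1}\| .
\]
Thus $u_k$ converges geometrically to some $\tau^*$, and $g(\alpha_k,\beta_k)\to g(\tau^*,\tau^*)=f(\tau^*)$.

For the last assertion, the limit of~\eqref{normal} reads $\nabla f(\tau^*)=0$. At any stationary point $\tau$ of $f$, with $w=\psi-\cA(\tau,\tau)$, we have $\phi-\tau=-2A_\tau^Tw$. Expanding the squares therefore gives
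\begin{equation}\label{cert}
f(\tau+h)-f(\tau)=\|h\|^2-2h^T\cA^*(w)h+\|2A_\tau h+\cA(h,h)\|^2 .
\end{equation}
So $\tau$ is the unique global minimizer if $\|\cA^*(w)\|_\op<1/2$. At $\tau^*$ this norm is at most $\fb\|\psi\|_1+s\fb^2\gamma^2\le1/4$.
\end{proof}

\section{Proof of Proposition~\ref{prop1}}
\begin{proof}
Take $d=s=1$, $D=2$, $\cA(\alpha,\beta)=\alpha\beta$, $\psi=-1$, $\phi=1/25$ and $\gamma=3/4$. The condition with the minus sign holds, since $9/16-1/2\le1/8$. By~\eqref{normal},
\[
|u_{k+1}|=\frac{|\phi-2u_k|}{1+2u_k^2}\le\frac1{25}+\frac1{\sqrt2}<\gamma .
\]
For $k\ge1$, descent gives $g(\alpha_k,\beta_k)\le g(\alpha_1,\beta_0)\le g(-\phi,\phi)=1+\phi^4$. For every $\tau$, however,
\[
g(\tau,\tau)\ge1+(\phi-\tau)^2+2\tau^2\ge1+\tfrac23\phi^2>1+\phi^4 .
\]
Hence $(\alpha_k,\beta_k)$ cannot converge to a point $(\tau,\tau)$.
\end{proof}

\section{Proof of Theorem~\ref{thm2}}
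\begin{proof}
We suppress $\Phi$. The first and third formulas in~\eqref{inner} express the unique minimizers in $c$ and in $\Theta$ as continuous functions of the other variables. So $\Theta_{t_j}$ tends to the minimizer $\Theta^*$ of $\ell(\cdot,c^*,Q^*)$, and then $c_{t_j+1}$ tends to the unique minimizer $\bar c$ of $\ell(\Theta^*,\cdot,Q^*)$. The losses are nonincreasing, so their limit is $\ell(\Theta^*,c^*,Q^*)$. For every feasible $Q$,
\[
\ell(\Theta^*,c^*,Q^*)\le\ell(\Theta_{t_j+1},c_{t_j+1},Q_{t_j+1})\le\ell(\Theta_{t_j},c_{t_j+1},Q)\longrightarrow\ell(\Theta^*,\bar c,Q).
\]
Taking $Q=Q^*$ shows that $c^*=\bar c$. The same inequality now says that $Q^*$ minimizes $\ell(\Theta^*,c^*,\cdot)$.
\end{proof}

\section{Proof of Theorem~\ref{thm3}}\label{app:main}
\begin{proof}
(a) Put $\ell_j=\ell(z_j,\Phi_j)$. By~\eqref{outer}, $\ell_{j+1}\le\ell(z_{j+1},\Phi_j)\le\ell(z,\Phi_j)$ for every $z\in\cZ$, which is~\eqref{key}. Taking $z=z_j$ shows that $\ell_j$ is nonincreasing. Multiplying the residual matrix by $U_j^T$ removes its quadratic term, so
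\[
\|U_j^TR(c_j)-\Phi_j\|_{\rm F}^2\le\ell_j\le\ell_1 .
\]
As $z_{j_k}$ converges, $\{\Phi_{j_k}\}$ is bounded. Let $\Phi^*$ be its limit along a further subsequence. By monotonicity, the whole sequence $\ell_j$ tends to $\ell(z^*,\Phi^*)$. Passing to the limit along that subsequence in~\eqref{key} and in $\nabla_\Phi\ell(z_j,\Phi_j)=0$ gives
\[
\ell(z^*,\Phi^*)\le\ell(z,\Phi^*)\quad\text{for all }z\in\cZ,\qquad \nabla_\Phi\ell(z^*,\Phi^*)=0 .
\]
These imply~\eqref{kkt}.

(b) By~\eqref{hess}, the block diagonal Hessian of $\ell(z^*,\cdot)$ is at least the identity on the convex set $\overline\cB$. So this function is strictly convex on every segment in $\overline\cB$, and has at most one stationary point there. By~(a), the bounded sequence $\{\Phi_{j_k}\}$ has a single accumulation point, and therefore converges.

(c) For each fixed $\Phi$, pass to the limit in $\ell(z_j,\Phi_j)\le\ell(z_j,\Phi)$. If the minimizer is unique, the bounded sequence $\{\Phi_{j_k}\}$ again has a single accumulation point.
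\end{proof}

\section{Proof of Proposition~\ref{prop2}}
\begin{proof}
Let $d=s=2$ and $D=4$. Define $z^*$ by $c=0$, $Q=I_4$ and $\cA(\tau,\tau)=(u^2,uv)$ for $\tau=(u,v)$. Then $F(\tau)=(u,v,u^2,uv)$ and $x_i=(\phi_i,\psi_i)$.

First, we show that $\cB_i$ is nonempty and convex when $\psi_i=(a,b)$ is small. Direct calculation gives
\[
4E_i(\tau)=\begin{bmatrix}12u^2+2v^2-4a&4uv-2b\\4uv-2b&2u^2\end{bmatrix},\qquad
\|4E_i(\tau)\|_\op=|p_0|+\sqrt{\frac{p_+^2+p_-^2}{2}},
\]
where $p_0=7u^2+v^2-2a$ and $p_\pm=u^2+(2u\pm v)^2-2a\mp2b$. Each $p$ is a positive definite quadratic form plus a constant of size $O(\|\psi_i\|)$. Replacing each $p$ by $\max\{p,0\}$ turns the expression for the norm into a convex function of $\tau$. This changes its value only where some $p$ is negative. There $\|\tau\|^2=O(\|\psi_i\|)$, so the old and new values are both below $1$ when $\psi_i$ is small. Thus $\cB_i$ is a strict sublevel set of a convex function, and it contains $0$.

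Second, we exhibit a tie. Let $x_1=x_2=(6\sqrt3,\,28\sqrt3/9,\,0,\,0)$. With $t=\sqrt3\,u$, minimizing over $v$ gives
\[
\min_v f_1(u,v)=\frac{(t-18)^2}{3}+\frac{t^4}{9}+\frac{784\,t^2}{27(t^2+3)}
=\frac{2800}{27}+\frac{(t-1)^2(t-2)^2(t^2+6t+29)}{9(t^2+3)} .
\]
Hence $f_1=f_2$ has two global minimizers, $\tau_1=(1,7)/\sqrt3$ and $\tau_2=(2,4)/\sqrt3$.

Third, we add samples that make $z^*$ an optimal regression. Put
\[
N(\tau)=\begin{bmatrix}-2A_\tau^T\\ I_2\end{bmatrix},
\]
which is affine in $\tau$. A point $\tau$ is stationary for the projection of a sample $x$ exactly when $x-F(\tau)=N(\tau)w$ for some $w\in\R^2$. In particular, $x_i-F(\tau_i)=N(\tau_i)w_i$ for $i=1,2$ and suitable $w_1,w_2$. Take a $4\times4$ product grid $\Gamma\subset\R^2$ with Lagrange basis $\{L_\sigma\}_{\sigma\in\Gamma}$, so that $q=\sum_\sigma q(\sigma)L_\sigma$ for every polynomial $q$ of degree at most three. For each $\sigma\in\Gamma$, add $m$ copies of the sample
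\[
F(\sigma)+N(\sigma)w_\sigma,\qquad w_\sigma=-\frac1m\big(L_\sigma(\tau_1)w_1+L_\sigma(\tau_2)w_2\big),
\]
each with latent coordinate $\sigma$. This defines $X$ and $\Phi$, with $n=2+16m$.

Choose $\Gamma$ close to the origin, and then $m$ large. The $\psi$-components $\cA(\sigma,\sigma)+w_\sigma$ of the new samples are then small, and $\psi_1=\psi_2=0$, so every $\cB_i$ is nonempty and convex. Also $\|\cA^*(w_\sigma)\|_\op<1/2$, so by~\eqref{cert} each $\sigma$ is the global minimizer for its sample. Thus $\Phi$ minimizes $\ell(z^*,\cdot)$.

If $q$ is a polynomial of degree at most two, the entries of $qN$ have degree at most three. Interpolation gives
\[
\sum_{i=1}^nq(\tau_i)\,(x_i-F(\tau_i))
=\sum_{i=1}^2\Big(q(\tau_i)N(\tau_i)-\sum_{\sigma\in\Gamma}L_\sigma(\tau_i)q(\sigma)N(\sigma)\Big)w_i=0 .
\]
These are the normal equations of least squares over all polynomial maps $\R^2\to\R^4$ of degree at most two. So $F$ is optimal in that class, and in particular $z^*$ minimizes $\ell(\cdot,\Phi)$ on $\cZ$.

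Finally, let $\Phi'\ne\Phi$ be obtained by exchanging the first two columns. Since $x_1=x_2$, we have $\ell(z,\Phi')=\ell(z,\Phi)$ for all $z$. The sequence with $z_j=z^*$ and $\Phi_j$ alternating between $\Phi$ and $\Phi'$ therefore satisfies~\eqref{exact}, and it does not converge.
\end{proof}

\end{document}
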